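# A SHORT PROOF OF THE EXISTENCE AND DUALITY THEOREM FOR CONVEX PROBLEMS OF BOLZA

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar proved that a convex problem of Bolza attains its infimum and has no duality gap, provided that the Lagrangian satisfies a superlinear growth condition and two finite-dimensional sets of dual endpoints have a common relative interior point. If these sets together affinely span the endpoint space, the level sets are also weakly compact. The theorem is proved here, with its original hypotheses, from a single compactness argument. The proof uses no singular functionals, recession functions or auxiliary differential equations.

**Introduction.** A convex problem of Bolza has a dual problem of the same form [7]. The main theorem of Rockafellar's paper [8] gives conditions under which the two optimal values correspond and one of them is attained. Its constraint qualification involves only endpoints, and it refers to arcs that are merely required to stay in the closure of the effective domain of the Lagrangian. Such arcs may have infinite cost.

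The proof in [8] produces an optimal arc as a supporting hyperplane in the dual of the space of arcs. This creates three tasks. Singular functionals must be excluded, for which the description of conjugate integral functionals on the dual of $L^\infty$ [6, II] is used. The domain of a perturbation function must be shown to have relative interior points and finite codimension, which is done by solving differential equations. Finally, this relative interior must be related to the endpoint condition, through recession functions, lineality arcs and a local study of reachable sets. These matters occupy §§3 and 4 of [8].

The closest later arguments known to us concern arcs of bounded variation and are due to Rockafellar [12] and to Pennanen and Perkkiö [4]. In [4], as here, duality follows from the lower semicontinuity of a value function. That property is obtained there by solving a differential equation for perturbed dual arcs, under hypotheses which include a dual arc of finite cost and a recession condition. The theorem of [8] is itself used in [4] to derive necessary conditions.

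We prove compactness first and deduce the rest from it, so that none of the three tasks arises. The main observation is Proposition 2: an arc in the closure of the dual domain supplies a linear lower bound for the primal integral, up to an error of smaller order than the size of the state. This follows from dominated convergence, and it is enough for Gronwall's inequality to bound the perturbed level sets. A change of boundary function then passes from interiors to relative interiors.

Several ingredients are borrowed. The perturbations and the calculation of their conjugate come from [7]. Deriving weak compactness from growth in the velocity is the classical method of Tonelli, developed for control problems by Cesari [2], Olech [3] and Rockafellar [9], [11]. Bounds of Gronwall type are familiar in that setting, and the Krein–Šmulian theorem is the customary tool for proving weak\* closedness. What is offered here is Proposition 2 and the resulting short route from the endpoint condition to the full theorem. The results taken for granted are general textbook theorems, stated at the end of §1.

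## 1. Statement of the main theorem

The setting and notation are those of [8]. Fix $0<T<+\infty$. Write $L_n^1$ and $L_n^\infty$ for the Lebesgue spaces of functions from $[0,T]$ to $R^n$. An *arc* is an absolutely continuous function $x:[0,T]\to R^n$. The arcs form a Banach space $A_n^1$ with norm $|x(0)|+\|\dot x\|_1$.

The data are functions $l$ on $R^n\times R^n$ and $L$ on $[0,T]\times R^n\times R^n$, with values in $(-\infty,+\infty]$. The following four conditions are assumed throughout. Inequalities involving $t$ need only hold outside a null set independent of the other free variables.

(A) *The functions $l$ and $L(t,\cdot,\cdot)$ are proper, convex and lower semicontinuous.*

(B) *$L$ is measurable for the product of the Lebesgue σ-field on $[0,T]$ and the Borel σ-field on $R^n\times R^n$.*

(C) *For some $p\in L_n^\infty$, $s\in L_n^1$ and $\alpha\in L_1^1$, one has $L(t,x,v)\ge\langle x,s(t)\rangle+\langle v,p(t)\rangle-\alpha(t)$ for all $x,v$.*

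(D) *For some $x\in L_n^\infty$, $v\in L_n^1$ and $\beta\in L_1^1$, one has $L(t,x(t),v(t))\le\beta(t)$.*

Under these conditions

$$I_L(u,v)=\int_0^T L(t,u(t),v(t))\,dt$$

is a proper convex functional on $L_n^\infty\times L_n^1$. The problem of Bolza is to minimize

$$\Phi_{l,L}(x)=l(x(0),x(T))+I_L(x,\dot x),\qquad x\in A_n^1. \tag{1.1}$$

The dual problem is to minimize $\Phi_{m,M}$ over $A_n^1$, where

$$m(d_0,d_T)=\sup_{c_0,c_T}\{\langle c_0,d_0\rangle-\langle c_T,d_T\rangle-l(c_0,c_T)\}, \tag{1.2}$$

$$M(t,p,s)=\sup_{x,v}\{\langle x,s\rangle+\langle v,p\rangle-L(t,x,v)\}. \tag{1.3}$$

Conjugation preserves (A) and (B), and the same formulas applied to $m,M$ return $l,L$ [5, Theorem 12.2], [13, Corollary 14.34 and Theorem 14.50]. Condition (C) for either Lagrangian is a restatement of (D) for the other. The two problems therefore play symmetric roles.

The theorem uses the following strengthened conditions. Again, (C₀) for either Lagrangian is a restatement of (D₀) for the other.

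(C₀) *Every constant $p\in R^n$ can serve in (C), with $s$ and $\alpha$ depending on $p$.*

(D₀) *Every constant $x\in R^n$ can serve in (D), with $v$ and $\beta$ depending on $x$.*

Let $C_l$, $C_m$, $D_L(t)$ and $D_M(t)$ be the subsets of $R^n\times R^n$ on which $l$, $m$, $L(t,\cdot,\cdot)$ and $M(t,\cdot,\cdot)$ are finite. Call an arc $x$ *weakly feasible* for $L$ if

$$(x(t),\dot x(t))\in\operatorname{cl}D_L(t)\quad\text{a.e.},$$

and let $C_L$ be the convex set of endpoint pairs $(x(0),x(T))$ of such arcs. Define $C_M$ from $M$ in the same way. Relative interior and affine hull are written ri and aff.

**THEOREM 1** (Rockafellar [8]). *Let $l$ and $L$ satisfy* (A)–(D).

(a) *Suppose that* (C₀) *is satisfied and that $\operatorname{ri}C_m$ meets $\operatorname{ri}C_M$. Then*

$$\min_{x\in A_n^1}\Phi_{l,L}(x)=-\inf_{p\in A_n^1}\Phi_{m,M}(p)>-\infty. \tag{1.4}$$

*When also $\operatorname{aff}(C_m\cup C_M)=R^n\times R^n$, the convex set $\{x\mid\Phi_{l,L}(x)\le\mu\}$ is weakly compact in $A_n^1$ for every real $\mu$.*

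(b) *Suppose that* (D₀) *is satisfied and that $\operatorname{ri}C_l$ meets $\operatorname{ri}C_L$. Then*

$$\inf_{x\in A_n^1}\Phi_{l,L}(x)=-\min_{p\in A_n^1}\Phi_{m,M}(p)<+\infty. \tag{1.5}$$

*When also $\operatorname{aff}(C_l\cup C_L)=R^n\times R^n$, the convex set $\{p\mid\Phi_{m,M}(p)\le\mu\}$ is weakly compact in $A_n^1$ for every real $\mu$.*

As in [8], "min" denotes an attained infimum, possibly $+\infty$. Part (b) is part (a) applied to $m$ and $M$, so only (a) needs proof.

Taking for $l$ the indicator of a single point in (1.5), one obtains the following consequence (compare [8, Corollary 4 of Theorem 3]).

**COROLLARY.** *Under* (D₀), *each point of $\operatorname{ri}C_L$ is the endpoint pair of an arc $x$ with $I_L(x,\dot x)<+\infty$.*

Besides elementary integration theory and finite-dimensional convexity, the proof uses the following results.

(I) *Conjugacy of integral functionals* [6, I, Theorem 2], [13, Theorem 14.60]. Under (A)–(D), with $(u,v)$ and $(q,s)$ ranging over $L_n^\infty\times L_n^1$,

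$$I_M(q,s)=\sup_{u,v}\Big\{\int_0^T[\langle u,s\rangle+\langle v,q\rangle]\,dt-I_L(u,v)\Big\}, \tag{1.6}$$

$$I_L(u,v)=\sup_{q,s}\Big\{\int_0^T[\langle u,s\rangle+\langle v,q\rangle]\,dt-I_M(q,s)\Big\}. \tag{1.7}$$

This is the usual rule for taking a supremum under the integral sign.

(II) *Gronwall's inequality.* If an arc satisfies $|\dot x|\le h+k|x|$ a.e., with $h,k\ge0$ summable, then $\|x\|_\infty\le(|x(0)|+\|h\|_1)\exp\|k\|_1$.

(III) *The Dunford–Pettis theorem* [1, Theorem 4.30]. A bounded, uniformly integrable subset of $L_n^1$ is relatively weakly compact.

(IV) *The Alaoglu and Krein–Šmulian theorems* [1, Theorems 3.16 and 3.33]. In the dual $X^*$ of a Banach space $X$, closed balls are weak\* compact. A convex subset of $X^*$ is weak\* closed if its intersection with every closed ball about the origin is weak\* closed.

(V) *The Fenchel–Moreau theorem* [10, Theorem 5]. If $\varphi:X^*\to(-\infty,+\infty]$ is convex and weak\* lower semicontinuous, then $\varphi(0)=-\inf_{p\in X}\varphi^*(p)$, where $\varphi^*(p)=\sup_{z\in X^*}\{\langle z,p\rangle-\varphi(z)\}$.

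Two estimates are derived from (C₀) in §2. They are used in §3 to prove the conclusions of Theorem 1(a) when the origin is interior to $C_m-C_M$. The general case is reduced to this one in §4.

## 2. Weakly feasible arcs and condition (C₀)

We begin by putting (C₀) in the usual form of a growth condition.

**PROPOSITION 1.** *Under* (C₀), *for each $N>0$ there is a summable function $k_N\ge0$ such that*

$$L(t,x,v)\ge N|v|-k_N(t)(1+|x|)\quad\text{for all }x,v. \tag{2.1}$$

**Proof.** Choose finitely many points $p_i\in R^n$ whose convex hull contains the ball of radius $N$ about the origin, so that $\max_i\langle v,p_i\rangle\ge N|v|$. Let $s_i,\alpha_i$ correspond to $p_i$ in (C₀), and take $k_N=\max_i(|s_i|+|\alpha_i|)$. ∎

For an arc $p$, put

$$G_p(t,x,v)=L(t,x,v)-\langle x,\dot p(t)\rangle-\langle v,p(t)\rangle. \tag{2.2}$$

If $I_M(p,\dot p)$ is finite, $G_p$ is bounded below by the summable function $-M(t,p(t),\dot p(t))$. Part (b) of the next proposition is a substitute for this bound when $p$ is only weakly feasible. We write $g^-=\max\{-g,0\}$.

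**PROPOSITION 2.** *Let* (C₀) *be satisfied, and let $p$ be weakly feasible for $M$.*

(a) *There is a summable function $k\ge0$ such that*

$$G_p(t,x,v)\ge|v|-k(t)(1+|x|)\quad\text{for all }x,v. \tag{2.3}$$

(b) *Let $(u_j,v_j)\in L_n^\infty\times L_n^1$, and suppose that $1+\|u_j\|_\infty\le\rho_j\to+\infty$. Then the functions $g_j(t)=G_p(t,u_j(t),v_j(t))$ satisfy*

$$\int_0^T g_j^-\,dt=o(\rho_j). \tag{2.4}$$

**Proof.** For (a), use (2.1) with $N=1+\|p\|_\infty$ and set $k=k_N+|\dot p|$.

In (b), inequality (2.3) gives $g_j\ge|v_j|-\rho_jk$ a.e. Thus, outside a single null set, for all $j$ we have

$$g_j^-(t)\le\rho_jk(t),\qquad\text{and}\qquad |v_j(t)|\le\rho_jk(t)\ \text{ whenever }g_j(t)<0. \tag{2.5}$$

Fix such a $t$, at which also $|u_j(t)|\le\rho_j$ for all $j$ and $(p(t),\dot p(t))\in\operatorname{cl}D_M(t)$. Given $\varepsilon>0$, choose a point $(q,s)\in D_M(t)$ with $|q-p(t)|\le\varepsilon$ and $|s-\dot p(t)|\le\varepsilon$. By (1.3),

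$$g_j(t)\ge-M(t,q,s)-\varepsilon\big(|u_j(t)|+|v_j(t)|\big).$$

Together with the second half of (2.5), this yields

$$g_j^-(t)/\rho_j\le|M(t,q,s)|/\rho_j+\varepsilon(1+k(t)).$$

Letting $j\to\infty$ and then $\varepsilon\to0$, we see that $g_j^-/\rho_j\to0$ almost everywhere. By the first half of (2.5) the convergence is dominated by $k$, and (2.4) follows. ∎

**REMARK.** The point $(q,s)$ is used at one fixed $t$ only. It need not depend measurably on $t$, and no summability of $M(t,q,s)$ is required. This is why weak feasibility suffices.

## 3. Compactness of the perturbed level sets

The map $p\mapsto(p(0),\dot p)$ identifies $A_n^1$ with $R^n\times L_n^1$. The dual space is therefore $R^n\times L_n^\infty$, with norm $\max\{|a|,\|y\|_\infty\}$ and pairing

$$\langle(a,y),p\rangle=\langle a,p(0)\rangle+\int_0^T\langle y,\dot p\rangle\,dt.$$

Following [7], define

$$\Psi(x,a,y)=l(x(0)+a,x(T))+I_L(x+y,\dot x),\qquad \varphi(a,y)=\inf_{x\in A_n^1}\Psi(x,a,y). \tag{3.1}$$

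Both functions are convex, and $\Psi(x,0,0)=\Phi_{l,L}(x)$.

In this section $A_n^1$ carries its weak topology, $R^n\times L_n^\infty$ its weak\* topology, and the triples $(x,a,y)$ the product topology. Then $\Psi$ is lower semicontinuous. Indeed, its first term is $l$ composed with a continuous linear map, and its second term is a supremum of continuous affine functions by (1.7).

The following identity is part of [7, Theorem 3]. We include its proof.

**PROPOSITION 3.** *One has $\varphi^*(p)=\Phi_{m,M}(p)$ for every $p\in A_n^1$. Consequently*

$$\inf\Phi_{l,L}\ge-\inf\Phi_{m,M}. \tag{3.2}$$

**Proof.** The substitution

$$(c_0,c_T,u,v)=(x(0)+a,\ x(T),\ x+y,\ \dot x)$$

maps the triples $(x,a,y)$ bijectively onto $R^n\times R^n\times L_n^\infty\times L_n^1$. Integration by parts gives

$$\langle(a,y),p\rangle=\langle c_0,p(0)\rangle-\langle c_T,p(T)\rangle+\int_0^T[\langle u,\dot p\rangle+\langle v,p\rangle]\,dt.$$

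Subtract $\Psi(x,a,y)=l(c_0,c_T)+I_L(u,v)$ and take the supremum. The left side becomes $\varphi^*(p)$. By (1.2) and (1.6), the right side becomes $m(p(0),p(T))+I_M(p,\dot p)$. Inequality (3.2) follows from $\varphi^*(p)\ge-\varphi(0,0)$. ∎

**THEOREM 2.** *Suppose that* (C₀) *is satisfied and that*

$$0\in\operatorname{int}(C_m-C_M). \tag{3.3}$$

*Then for every real $\mu$ and every $r\ge0$ the set*

$$S(\mu,r)=\{(x,a,y)\mid\Psi(x,a,y)\le\mu,\ |a|\le r,\ \|y\|_\infty\le r\}$$

*is compact.*

**Proof.** We first show that $\|x\|_\infty$ is bounded on $S(\mu,r)$. If it is not, there are triples $(x_j,a_j,y_j)\in S(\mu,r)$ with

$$\rho_j=1+r+\|x_j\|_\infty\to+\infty.$$

By (3.3) there is a $\delta>0$ such that $(w,0)\in C_m-C_M$ whenever $|w|\le\delta$. Fix such a $w$. There is then an arc $p$, weakly feasible for $M$, with $(p(0)+w,p(T))\in C_m$. Put

$$g_j(t)=G_p(t,x_j(t)+y_j(t),\dot x_j(t)).$$

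These functions are summable, since $I_L(x_j+y_j,\dot x_j)$ is finite. From (1.2) and (2.2) we have

$$l(x_j(0)+a_j,x_j(T))\ge\langle x_j(0)+a_j,\,p(0)+w\rangle-\langle x_j(T),p(T)\rangle-m(p(0)+w,p(T)),$$

$$I_L(x_j+y_j,\dot x_j)=\int_0^Tg_j\,dt+\int_0^T\langle y_j,\dot p\rangle\,dt+\langle x_j(T),p(T)\rangle-\langle x_j(0),p(0)\rangle.$$

The left sides add up to at most $\mu$. Hence

$$\int_0^Tg_j\,dt+\langle x_j(0),w\rangle\le\mu+m(p(0)+w,p(T))+r|p(0)+w|+r\|\dot p\|_1,$$

and this bound does not depend on $j$. Since $|g_j|=g_j+2g_j^-$, Proposition 2(b) gives

$$\limsup_{j\to\infty}\ \frac{\|g_j\|_1+\langle x_j(0),w\rangle}{\rho_j}\le0. \tag{3.4}$$

We apply (3.4) in two ways. First let $w$ run through the $2n$ vectors $\pm\delta e_i$, where the $e_i$ are the coordinate unit vectors, and discard the term $\|g_j\|_1$. This shows that $|x_j(0)|=o(\rho_j)$. Next take $w=0$. For the corresponding arc $p$ and functions $g_j$ we obtain $\|g_j\|_1=o(\rho_j)$. For this same arc, Proposition 2(a) gives

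$$|\dot x_j|\le|g_j|+(1+r)k+k|x_j|\quad\text{a.e.}$$

By Gronwall's inequality,

$$\|x_j\|_\infty\le\big(|x_j(0)|+\|g_j\|_1+(1+r)\|k\|_1\big)\exp\|k\|_1=o(\rho_j).$$

This contradicts the definition of $\rho_j$.

There is thus a constant $\rho$ with $1+r+\|x\|_\infty\le\rho$ on $S(\mu,r)$. Since $l$ has an affine minorant, there is also a constant $\lambda$ with $l(x(0)+a,x(T))\ge-\lambda$ on this set. For $(x,a,y)\in S(\mu,r)$, let $f(t)=L(t,x(t)+y(t),\dot x(t))$. Then $\int_0^T f\,dt\le\mu+\lambda$, and $f\ge-\rho k_1$ by (2.1). Therefore

$$\|f\|_1\le\gamma,\qquad\text{where }\gamma=\mu+\lambda+2\rho\|k_1\|_1.$$

Using (2.1) again, we find for every $N>0$ and every measurable $E\subset[0,T]$ that

$$\int_E|\dot x|\,dt\le\frac{\gamma}{N}+\frac{\rho}{N}\int_Ek_N\,dt. \tag{3.5}$$

Taking $E=[0,T]$ shows that the derivatives $\dot x$ are bounded in $L_n^1$. Taking first $N$ large and then $E$ of small measure shows that they are uniformly integrable. The initial points $x(0)$ are bounded too, so by (III) the arcs $x$ lie in a weakly compact subset of $A_n^1$. The pairs $(a,y)$ lie in a weak\* compact ball. Finally, $S(\mu,r)$ is closed because $\Psi$ is lower semicontinuous. Hence it is compact. ∎

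**COROLLARY.** *Under* (C₀) *and* (3.3), *relation* (1.4) *holds, and $\{x\mid\Phi_{l,L}(x)\le\mu\}$ is weakly compact for every real $\mu$.*

**Proof.** For fixed $(a,y)$, the level sets of $\Psi(\cdot,a,y)$ are compact by Theorem 2. The case $(a,y)=(0,0)$ is the second assertion. It also follows that the infimum in (3.1) is always attained, so that $\varphi$ never takes the value $-\infty$.

Because of this attainment, the intersection of the convex set $\{\varphi\le\mu\}$ with the closed ball of radius $r$ is exactly the image of $S(\mu,r)$ under $(x,a,y)\mapsto(a,y)$. That image is weak\* compact. By (IV), $\varphi$ is weak\* lower semicontinuous. Now (V) and Proposition 3 give

$$-\infty<\min\Phi_{l,L}=\varphi(0,0)=-\inf\varphi^*=-\inf\Phi_{m,M}.\qquad∎$$

## 4. Relative interiors of the endpoint sets

The functional $\Phi_{m,M}$ does not depend on the values of $m$ outside $C_M$. We use this freedom to arrange (3.3).

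**Proof of Theorem 1.** As noted in §1, it suffices to prove (a). Choose $\bar d\in\operatorname{ri}C_m\cap\operatorname{ri}C_M$. Let $K=\operatorname{aff}(C_m\cup C_M)$, and let $V$ be the subspace $K-\bar d$. The set $C_m-C_M$ lies in $V$ and contains the origin. It also contains $C_m-\bar d$ and $\bar d-C_M$, which together span $V$. Its affine hull is therefore $V$. By [5, Corollary 6.6.2],

$$0\in\operatorname{ri}C_m-\operatorname{ri}C_M=\operatorname{ri}(C_m-C_M).$$

Thus $C_m-C_M$ is a neighborhood of the origin in $V$. If $K=R^n\times R^n$, this is (3.3), and both conclusions of (a) follow from the Corollary to Theorem 2.

It remains to prove (1.4) for general $K$. Let $\pi$ be the orthogonal projection of $R^n\times R^n$ onto the affine set $K$, and put $m^0=m\circ\pi$. This function is proper, convex and lower semicontinuous. It equals $m$ on $K$, while $m=+\infty$ off $K$, so $m^0\le m$. Let $l^0$ be the boundary function dual to $m^0$. Then $l^0\ge l$, the pair $l^0,L$ satisfies (A)–(D) and (C₀), and its dual pair is $m^0,M$.

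If $I_M(p,\dot p)<+\infty$, then $(p(0),p(T))\in C_M\subset K$, where $m^0$ and $m$ agree. For all other arcs $p$, both dual functionals equal $+\infty$. Hence

$$\Phi_{m^0,M}=\Phi_{m,M}. \tag{4.1}$$

Moreover $C_{m^0}=C_m+V^\perp$, so that

$$C_{m^0}-C_M=(C_m-C_M)+V^\perp$$

is a neighborhood of the origin in $R^n\times R^n$. The Corollary to Theorem 2 therefore applies to $l^0$ and $L$, and it provides an arc $\bar x$ with $\Phi_{l^0,L}(\bar x)=-\inf\Phi_{m^0,M}$. Using $l\le l^0$, then (4.1), then (3.2), we obtain

$$-\infty<\Phi_{l,L}(\bar x)\le\Phi_{l^0,L}(\bar x)=-\inf\Phi_{m,M}\le\inf\Phi_{l,L}.$$

Thus $\bar x$ minimizes $\Phi_{l,L}$, and (1.4) holds. ∎
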